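# A Short Proof of Consistency for Support Vector Machines with the Ramp Loss and the Hard Margin Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of Brooks's theorem that the support vector machine (SVM) with the ramp loss or the hard margin loss is universally consistent for universal kernels. One argument covers both losses, the unpenalized offset, and every sequence of weights $C_n$ on the average training error with $C_n\to\infty$ and $C_n/n\to0$. It rests on the observation that adding a point to a sample can only improve the margin of that point. For a sample of Poisson size, this reduces the generalization error to the variance of a sum. No symmetrization, contraction principle, covering number, or exponential inequality is needed. An example shows that the theorem fails if $C_n$ multiplies the total error instead of the average.

## 1 Introduction

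The SVM of Cortes and Vapnik [7] selects a classifier by trading the width of a margin against training error. Its usual error measure, the hinge loss, is unbounded, so a few outliers can dominate the solution. The *ramp loss*, used by Shen et al. [16], caps the error of each observation. The *hard margin loss* counts the observations that violate the margin. Brooks [4] formulates both variants as integer programs and shows that, with a universal kernel, their misclassification probability tends to the smallest possible value for every distribution.

Steinwart [18] establishes the corresponding result for the hinge loss, and in [19] treats more general losses under other conditions on the parameter. For convex losses, Bousquet and Elisseeff [3] bound the generalization error by showing that one observation barely moves the solution. Hanneke and Kontorovich [8] obtain sharp bounds for separable data by analyzing the deletion of observations. The last two arguments depend on convexity. With the losses considered here, one observation can make the solution jump.

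The difficulty is therefore to control the generalization error uniformly over a ball of radius $o(\sqrt n)$ in a Hilbert space. Brooks imports this step from Bartlett and Mendelson [2]. Their method introduces a second sample and random signs, removes the loss by the contraction principle of Ledoux and Talagrand [11], and estimates the resulting Rademacher average. Meir and Zhang [14] give a short inductive proof of the contraction step, and with it this is the shortest earlier route we know. Langford and Shawe-Taylor [10] and McAllester [12] derive margin bounds instead from the PAC-Bayes theorem and Gaussian perturbations.

This paper replaces that machinery with one leave-one-out computation, Lemma A.1. The computation uses only the *direction* in which a maximizer moves when an observation is added, so jumps do no harm. Its ingredients are known. Mukherjee et al. [15] use the fact that including an observation cannot increase its loss under empirical risk minimization. Poisson sample sizes go back to Kac [9], and the index shift we use is the elementary identity behind the formulas of Mecke [13] and Chen [6]. We have not found their combination in Lemma A.1 in the literature. The other steps are standard, and we prove them as well: the comparison of risks is of the kind given by Zhang [20] and Bartlett et al. [1], and clipping and bounds on the offset appear in Chen et al. [5].

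Section 2 reduces the integer programs to a common unconstrained problem. Section 3 states the theorem and settles the scaling of its parameter. Section 4 compares the proof with earlier ones. The appendices contain the proofs for Section 3.

## 2 Formulations

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $k(x,x')=\Phi(x)\cdot\Phi(x')$ be a continuous kernel, where $\Phi$ maps $\mathcal X$ into a real Hilbert space $H$. Then $\Phi$ is continuous, so $\kappa=\max_x\|\Phi(x)\|$ is finite. Replacing $H$ by the closed span of $\Phi(\mathcal X)$, we may assume that $H$ is separable.

The training observations are $(x_i,y_i)\in\mathcal X\times\{-1,1\}$, $i=1,\dots,n$. Both programs of [4] have variables $\alpha_1,\dots,\alpha_n\ge0$ and $b\in\mathbb R$, which determine

$$w=\sum_{i=1}^n\alpha_iy_i\Phi(x_i),\qquad g(x)=w\cdot\Phi(x)+b. \tag{1}$$

The classifier is $\operatorname{sgn}g$, with $\operatorname{sgn}0=1$. Throughout,

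$$c(t)=\max\{-1,\min\{t,1\}\}.$$

The function $c$ is odd, and both $c(t)$ and $t-c(t)$ are nondecreasing.

### 2.1 Ramp Loss

For a parameter $C>0$, the first program is

$$\begin{array}{lll}\text{[SVMIP2(ramp)]}&\min&\frac12\|w\|^2+C\sum_{i=1}^n(\xi_i+2z_i),\\ &\text{s.t.}&y_ig(x_i)\ge1-\xi_i\ \text{ if }z_i=0,\\ &&z_i\in\{0,1\},\quad 0\le\xi_i\le2,\quad i=1,\dots,n.\end{array}$$

When $y_ig(x_i)=t$, the least feasible value of $\xi_i+2z_i$ is $\ell(t)=1-c(t)$.

### 2.2 Hard Margin Loss

The second program is

$$\begin{array}{lll}\text{[SVMIP2(hm)]}&\min&\frac12\|w\|^2+C\sum_{i=1}^nz_i,\\ &\text{s.t.}&y_ig(x_i)\ge1\ \text{ if }z_i=0,\\ &&z_i\in\{0,1\},\quad i=1,\dots,n.\end{array}$$

Here the least feasible value of $z_i$ is $\ell(t)=\mathbf 1\{t<1\}$.

### 2.3 Equivalence with an Unconstrained Problem

In both cases $\ell$ is nonincreasing, $\ell(0)=1$, and

$$1-c(t)\ \le\ \theta\,\ell(t)\ \le\ 2\cdot\mathbf 1\{t<1\}, \tag{2}$$

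where $\theta=1$ for the ramp loss and $\theta=2$ for the hard margin loss. These are the only properties of $\ell$ that we use.

**Lemma 2.1.** *The pair $(w,b)$ given by an optimal solution of either program minimizes*

$$J(w,b)=\tfrac12\|w\|^2+C\sum_{i=1}^n\ell\big(y_i(w\cdot\Phi(x_i)+b)\big)$$

*over all of $H\times\mathbb R$. In particular, $\|w\|^2\le2J(0,0)=2nC$.*

*Proof.* The program minimizes $J$ with $w$ restricted to the closed convex cone generated by the vectors $y_i\Phi(x_i)$. Let $u\in H$, and let $u'$ be its nearest point in this cone. Then $\|u'\|\le\|u\|$ and $(u-u')\cdot y_i\Phi(x_i)\le0$ for every $i$. Since $\ell$ is nonincreasing, $J(u',b)\le J(u,b)$ for every $b$. □

## 3 Consistency

Let the observations be independent copies of a pair $(X,Y)$ with Borel distribution $P$ on $\mathcal X\times\{-1,1\}$. Write $\mathcal L(f)=P(f(X)\ne Y)$ and $\eta(x)=E[Y\mid X=x]$. Since $\mathcal L(f)=\frac12(1-E[\eta(X)f(X)])$, the *Bayes classifier* $f^*=\operatorname{sgn}\eta$ minimizes $\mathcal L$. With $\mathcal L^*=\mathcal L(f^*)$, we have

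$$1-2\mathcal L^*=\int|\eta|\,dP,\qquad \mathcal L(f)-\mathcal L^*=\int_{\{f\ne f^*\}}|\eta|\,dP. \tag{3}$$

**Definition 3.1** (Steinwart [17]). A continuous kernel is *universal* if every continuous function on $\mathcal X$ is a uniform limit of functions $w\cdot\Phi$ with $w\in H$.

### 3.1 Consistency of SVM with Either Loss

The following result contains Theorems 3.1 and 3.2 of [4].

**Theorem 3.1.** *Let $k$ be a universal kernel on a compact set $\mathcal X\subset\mathbb R^d$, and let $C_n>0$ satisfy $C_n\to\infty$ and $C_n/n\to0$. Let $f_n$ be the classifier given by an optimal solution of [SVMIP2(ramp)] or [SVMIP2(hm)] with weight $C_n$ on the average error, that is, with $C=C_n/n$. Then, for every $P$ and every $\epsilon>0$,*

$$E\mathcal L(f_n)\to\mathcal L^*\qquad\text{and}\qquad \Pr\big(\mathcal L(f_n)-\mathcal L^*>\epsilon\big)\to0.$$

*Proof.* See Appendix A. □

Any measurable choice among optimal solutions is allowed.

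### 3.2 Scaling of the Parameter

The programs in [4] are displayed with $C$ multiplying the total error. In the consistency proofs there, $C$ multiplies the average error. This is visible in the bound $\|w\|\le2\sqrt C$ and in the justification of inequality (13) of that paper. Theorem 3.1 follows the convention of those proofs. Nothing is lost, because the statement is false under the other convention, whichever sequence is chosen.

**Proposition 3.1.** *For every positive sequence $C_n\to\infty$, there are a compact set $\mathcal X\subset\mathbb R$, a universal kernel, and a distribution for which optimal solutions of either program with $C=C_n$ satisfy*

$$\limsup_{n\to\infty}E\mathcal L(f_n)\ge\mathcal L^*+\frac1{8e}.$$

*In particular, $\mathcal L(f_n)$ does not converge to $\mathcal L^*$ in probability.*

*Proof.* See Appendix B. □

The proposition plays no part in the proof of Theorem 3.1.

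## 4 Discussion

The proof in [4] treats the two losses separately. It calls on a Rademacher risk bound, an estimate of Rademacher complexity, McDiarmid's inequality, and an approximation lemma from [18], and it relates the formulations through quadratic programming duality. Here inequality (2) merges the two cases, and a projection replaces duality. Beyond elementary probability and Hilbert space geometry, the only fact we quote is that continuous functions are dense in $L^1$ of a Borel probability measure on a compact metric space.

Some of these savings are also available on the Rademacher route, which can be run in expectation without McDiarmid's inequality. That route still needs symmetrization, followed by a contraction lemma that removes the loss one coordinate at a time. Lemma A.1 needs neither. It splits the identity function into the nondecreasing parts $c(t)$ and $t-c(t)$. A vector chosen to overfit the first part also overfits the second, on average. Its overfit on the first part is therefore at most its overfit on the sum, which is linear and is bounded by the Cauchy–Schwarz inequality. The resulting bound is $(BK+1)/\sqrt n$, where symmetrization and contraction give $2BK/\sqrt n$.

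The argument is less general than the contraction principle, since it uses the monotonicity of the function $c$. For the two losses studied here, this restriction costs nothing.

## Appendix A. Proof of Theorem 3.1

*Proof.* Fix $\delta>0$. By universality and the density of continuous functions in $L^1$, there is a function $g^\dagger=w^\dagger\cdot\Phi$ with $E|g^\dagger(X)-2f^*(X)|\le\delta$. If $Yg^\dagger(X)<1$, then $Y\ne f^*(X)$ or $|g^\dagger(X)-2f^*(X)|>1$. Hence

$$P(Yg^\dagger(X)<1)\le\mathcal L^*+\delta. \tag{4}$$

Let $g_n=w_n\cdot\Phi+b_n$ be the optimal function. By Lemma 2.1, $\|w_n\|\le\sqrt{2C_n}$. Let $b_n'$ be $b_n$ truncated at $\pm(\kappa\|w_n\|+1)$. Replacing $b_n$ by $b_n'$ does not change $c\circ g_n$, because if truncation occurs, this function is the same constant $\pm1$ before and after. Thus $c(yg_n(x))=c\big(v\cdot y(\Phi(x),1)\big)$ for the vector $v=(w_n,b_n')\in H\times\mathbb R$, and

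$$\|v\|\le B_n:=(1+\kappa)\sqrt{2C_n}+1.$$

Let $\Delta_n$ be the supremum in Lemma A.1 below, with $Z_i=y_i(\Phi(x_i),1)$, $B=B_n$, and $K=1+\kappa$. Then

$$\begin{aligned}
\mathcal L(f_n)-\mathcal L^*
&\le\int\big(|\eta|-\eta\,c(g_n)\big)\,dP &&(5)\\
&=\int\big(1-c(yg_n(x))\big)\,dP-2\mathcal L^* &&(6)\\
&\le\frac1n\sum_{i=1}^n\big(1-c(y_ig_n(x_i))\big)-2\mathcal L^*+\Delta_n &&(7)\\
&\le\frac2n\sum_{i=1}^n\mathbf 1\{y_ig^\dagger(x_i)<1\}+\frac{\|w^\dagger\|^2}{C_n}-2\mathcal L^*+\Delta_n. &&(8)
\end{aligned}$$

Inequality (5) follows from (3), since the integrand is nonnegative and is at least $|\eta|$ where $f_n\ne f^*$. Equality (6) uses (3) and the oddness of $c$. Inequality (7) holds by the definition of $\Delta_n$. For (8), multiply the inequality $J(w_n,b_n)\le J(w^\dagger,0)$ of Lemma 2.1 by $\theta/C_n$, discard the term in $\|w_n\|^2$, and apply (2) on each side, recalling that $\theta\le2$.

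Taking expectations and using (4) and Lemma A.1 gives

$$E\mathcal L(f_n)-\mathcal L^*\le2\delta+\frac{\|w^\dagger\|^2}{C_n}+\frac{(1+\kappa)B_n+1}{\sqrt n}.$$

The second term tends to zero because $C_n\to\infty$, and the third because $C_n/n\to0$. As $\delta$ is arbitrary, $E\mathcal L(f_n)\to\mathcal L^*$. Markov's inequality, applied to $\mathcal L(f_n)-\mathcal L^*\ge0$, gives convergence in probability. □

**Lemma A.1.** *Let $Z,Z_1,Z_2,\dots$ be independent, identically distributed vectors in a separable real Hilbert space, with $\|Z\|\le K$. For all $B>0$ and $n\ge1$,*

$$E\sup_{\|v\|\le B}\left[\frac1n\sum_{i=1}^nc(v\cdot Z_i)-E\,c(v\cdot Z)\right]\le\frac{BK+1}{\sqrt n}.$$

*Proof.* The bracket is bounded and continuous in $v$. By separability and monotone convergence, it suffices to let $v$ range over a fixed finite list of vectors in the ball. For $m\ge0$ and continuous $\varphi:\mathbb R\to\mathbb R$, put

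$$\bar\varphi(v)=E\,\varphi(v\cdot Z),\qquad D_m(\varphi,v)=\sum_{i=1}^m\varphi(v\cdot Z_i)-n\,\bar\varphi(v).$$

The coefficient of $\bar\varphi$ is $n$ for every $m$. Let $v_m$ be the first vector in the list that maximizes the score $D_m(c,\cdot)$. It is a symmetric function of $Z_1,\dots,Z_m$, and for $m\ge1$,

$$v_m\cdot Z_m\ \ge\ v_{m-1}\cdot Z_m. \tag{9}$$

Indeed, the $m$th observation adds $c(v\cdot Z_m)$ to the score of $v$. Ties are broken in a fixed order, so a vector can displace $v_{m-1}$ only by gaining strictly more than $v_{m-1}$ does. Since $c$ is nondecreasing, (9) follows.

Let $N$ be a Poisson variable with mean $n$, independent of the $Z_i$. Its probabilities $p_m$ satisfy $mp_m=np_{m-1}$. Let $h(t)=t-c(t)$. By symmetry and by independence, respectively,

$$E\sum_{i=1}^mh(v_m\cdot Z_i)=m\,E\,h(v_m\cdot Z_m),\qquad E\,\bar h(v_{m-1})=E\,h(v_{m-1}\cdot Z_m).$$

Since $h$ is nondecreasing, (9) gives

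$$E\,D_N(h,v_N)=\sum_{m\ge1}\Big(mp_m\,E\,h(v_m\cdot Z_m)-np_{m-1}\,E\,h(v_{m-1}\cdot Z_m)\Big)\ge0. \tag{10}$$

The series converges absolutely because $|h(v\cdot Z)|\le BK$.

Now $c+h$ is the identity, so $D_N(c,v)+D_N(h,v)=v\cdot S$, where $\mu=EZ$ and

$$S=\sum_{i=1}^NZ_i-n\mu=\sum_{i=1}^N(Z_i-\mu)+(N-n)\mu.$$

Conditioning on $N$, whose mean and variance are both $n$, we find

$$E\|S\|^2=nE\|Z-\mu\|^2+n\|\mu\|^2=nE\|Z\|^2\le nK^2.$$

By (10) and the Cauchy–Schwarz inequality,

$$E\max_vD_N(c,v)=E\,D_N(c,v_N)\le E[v_N\cdot S]\le BK\sqrt n.$$

Finally, $|D_n(c,v)-D_N(c,v)|\le|N-n|$ for every $v$, and $E|N-n|\le\sqrt n$. Hence $E\max_vD_n(c,v)\le(BK+1)\sqrt n$. Dividing by $n$ completes the proof. □

## Appendix B. Proof of Proposition 3.1

*Proof.* We construct a kernel for which, along a subsequence, the SVM imitates a majority vote in cells that contain one observation on average.

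Let $\mathcal X$ be the middle-thirds Cantor set, and let $X$ have the Cantor distribution. For $n=2^j$, the $j$th stage of the construction gives a partition $\mathcal I_n$ of $\mathcal X$ into $n$ relatively open cells of probability $1/n$. Let $Y$ be independent of $X$, with $P(Y=-1)=1/4$. Then

$$\mathcal L(f)-\mathcal L^*=\tfrac12P(f(X)=-1). \tag{11}$$

Set $a_1=n_0=1$. For $r=1,2,\dots$, choose a power of two $n_r>n_{r-1}$ with $a_rC_{n_r}\ge r$, and set $a_{r+1}=\min\{a_r/2,\ 1/(rn_rC_{n_r})\}$. Define the square-summable sequence

$$\Phi(x)=\big(\sqrt{a_r}\,\mathbf 1\{x\in I\}\big)_{r\ge1,\ I\in\mathcal I_{n_r}}.$$

If $x$ and $x'$ share a cell of $\mathcal I_{n_r}$, then

$$\|\Phi(x)-\Phi(x')\|^2\le2\sum_{s>r}a_s\le4a_{r+1}. \tag{12}$$

Thus $\Phi$ is continuous. Every function that is constant on the cells of some $\mathcal I_{n_r}$ has the form $w\cdot\Phi$, so the kernel is universal.

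Fix $n=n_r$, and let $g_n=w_n\cdot\Phi+b_n$ be optimal for $C=C_n$. Lemma 2.1 gives $\|w_n\|^2\le2nC_n$. By (12), $g_n$ varies by at most $\sqrt{8/r}$ on each cell $I\in\mathcal I_n$.

Let $s_I$ be the sum of the labels observed in $I$. The function equal to $\operatorname{sgn}s_I$ on each $I$ is $w^\circ\cdot\Phi$ for a vector with $\|w^\circ\|^2=n/a_r\le nC_n/r$. Its margins are $\pm1$, and (2) holds with equality at these values. Multiplying $J(w_n,b_n)\le J(w^\circ,0)$ by $\theta/C_n$ therefore gives

$$n-\sum_{i=1}^ny_i\,c(g_n(x_i))\le n-\sum_I|s_I|+\frac nr.$$

With $t_I=\max_{x\in I}c(g_n(x))$, it follows that

$$\sum_I\big(|s_I|-s_It_I\big)\le n\rho_r,\qquad\rho_r=\frac1r+\sqrt{\frac8r}.$$

Every term of this sum is nonnegative, and a term is at least $1$ if $s_I<0$ and $t_I\ge0$. Hence $f_n=-1$ throughout all but at most $n\rho_r$ of the cells with $s_I<0$.

The probability that a given cell contains exactly one observation, and that its label is $-1$, is $\frac14(1-1/n)^{n-1}\ge1/(4e)$. By (11),

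$$E\mathcal L(f_{n_r})-\mathcal L^*\ge\frac12\Big(\frac1{4e}-\rho_r\Big).$$

Letting $r\to\infty$ proves the stated bound. Since $\mathcal L(f_n)$ is bounded, convergence to $\mathcal L^*$ in probability would imply convergence in expectation, so it also fails. □
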